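# The cost of a second disjunct: Tight exponents for rule-based compilation of linear real constraints in fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Disjunctive Refinement Layer (DRL) of Stoian and Giunchiglia enforces disjunctions of linear inequalities on the output of a generative model. The constraints must first be compiled, using an inference rule that derives one disjunction from two others. We ask how much a better rule could save in the worst case. Fix the number $D\ge2$ of features and $\varepsilon>0$. For all large $m$, we construct at most $m$ contradictory constraints that take $m^{D-\varepsilon}$ steps to refute with any sound rules that derive a disjunction from boundedly many others and introduce no new variables. The derived disjunctions may have any length and any real coefficients. Each input constraint has at most two inequalities, with bounded integer coefficients and constants of $O(\log^2m)$ bits. Plain case splitting takes $O(m^D)$ steps, so the exponent is exact. With three inequalities per constraint, the same lower bound holds for compiling a satisfiable set under every variable ordering, although its feasible region is a cube. When every inequality compares one feature with a threshold and $D\ge3$, the worst-case refutation length is $\Theta(m^{D/2})$.

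## 1 Introduction

Synthetic tabular data should respect what is known about the real data. Stoian et al. (2024) guarantee this for knowledge given by linear inequalities. Stoian & Giunchiglia (2025) extend the guarantee to Quantifier-Free Linear Real Arithmetic (QFLRA), written as a set of disjunctions of linear inequalities. Their layer, DRL, repairs a sample one feature at a time, and so it needs the constraints that the knowledge implies on each prefix of the features. These are derived in advance by a rule called *cutting planes (CP) resolution*, which also detects contradictory knowledge.

This compilation can be expensive, and there are many ways in which one might improve it. One could abandon the fixed elimination order, choose the inferences more carefully, or add rules that introduce useful new inequalities. Such changes can have a large effect.

**Example 1.** Consider the knowledge "each of $x_1,\dots,x_D$ is an integer between $0$ and $q$, and their sum is an integer plus $1/2$". For fixed $D$, it is expressed by $O(q)$ constraints such as
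$$x_i\le n\ \vee\ x_i\ge n+1,$$
whose hyperplanes cut the space into more than $q^D$ cells. There is no need to visit these cells. One can derive in turn that $x_1+x_2$ is an integer, that $x_1+x_2+x_3$ is an integer, and so on, and reach the contradiction in $O(q^2)$ steps.

In this paper we show that, in the worst case, no rule of this kind improves on the exponent obtained by visiting every cell. Constraints with two parallel disjuncts, as in Example 1, already force $m^{D-\varepsilon}$ steps. With one disjunct per constraint, $2D+1$ steps always suffice.

The proof uses just one property of a derived constraint: the samples violating it form a convex set. We place copies of a small contradiction in about $m^{D-\varepsilon}$ widely separated rooms. The rooms are aligned so well that $m$ constraints describe all the copies. At the same time, every convex set looks like a cylinder in all but a constant number of rooms, and the small contradiction cannot be refuted with cylinders.

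**Main contributions:** For fixed $D$, and for rules with boundedly many premises and no new variables: (i) we prove that the worst-case exponent of refutation length is exactly $D$ for constraints with at most two inequalities; (ii) we transfer the lower bound to the compilation of satisfiable knowledge under every ordering; and (iii) we prove that the exponent is exactly $D/2$ for threshold constraints when $D\ge3$. The last lower bound was previously known when the derived constraints are also threshold constraints (Abo Khamis et al., 2016).

## 2 Problem Definition and Notation

A *constraint* $\Psi$ is a disjunction of inequalities $\sum_i w_ix_i+b\ge0$ over the real variables $x_1,\dots,x_D$. Derived constraints may also contain strict inequalities. For a set $\Pi$ of constraints, $\Omega(\Pi)$ is the set of points satisfying all of them. The *violation region* $V(\Psi)$ is the set of points that do not satisfy $\Psi$. It is an intersection of half-spaces and hence convex. We single out two kinds of constraint:

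- a *slab constraint* has the form $\ell(x)\le a\vee\ell(x)\ge b$ for a linear form $\ell$, where one disjunct may be missing;
- a *threshold constraint* has one variable in each inequality, so that its violation region is a box.

If $\Psi_1,\dots,\Psi_r$ entail $\Psi$, then $V(\Psi)\subseteq V(\Psi_1)\cup\dots\cup V(\Psi_r)$. Our model keeps only this containment, and requires it only at integer points.

**Definition.** An *$r$-derivation* from $\Pi$ of *length* $S$ is a sequence $K_1,\dots,K_S$ of convex subsets of $\mathbb R^D$, called *lines*. Each line is either

1. an *input line*, contained in $V(\Psi)$ for some $\Psi\in\Pi$, or
2. a *derived line*, which has at most $r$ earlier lines as *premises*, each of its integer points lying in some premise.

The derivation *excludes* a set $Q$ if $Q\subseteq K_S$. It is a *refutation* if it excludes $\mathbb R^D$.

A line may be reused freely, and it costs one step however complicated it is. The model therefore covers CP resolution in any order, weakening, the introduction of arbitrary valid disjunctions, and resolution on new inequalities. It also covers rounding rules that are sound only over the integers. It does not cover the introduction of new variables.

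Our lower bounds apply to derivations that merely exclude a cube $[0,U]^D$. They consequently remain true when the bounds $0\le x_i\le U$ are added to $\Pi$, since we can intersect every line with the cube.

Given a variable ordering, a *layer* for a satisfiable $\Pi$ is a sequence $\Pi_1,\dots,\Pi_D$ of finite sets of constraints, where $\Pi_i$ defines the projection of $\Omega(\Pi)$ on the first $i$ variables. An *$r$-compilation* is an $r$-derivation in which the violation region of every constraint of some layer occurs as a line. Algorithm 1 of Stoian & Giunchiglia (2025) produces a 2-compilation if $\Pi$ is satisfiable, and a refutation otherwise.

We write $[n]=\{0,\dots,n-1\}$, denote the unit vectors by $e_i$, and measure distances in the maximum norm. Constants hidden in asymptotic notation may depend on $D$, $r$ and $\varepsilon$.

## 3 Lower Bounds for Arbitrary Rules

We first describe the geometry shared by the two constructions. We then treat threshold constraints, where the argument is simpler, and finally the general case.

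### 3.1 Free Directions

Fix integers $B,L\ge2$ and $k,N\ge1$, and put
$$\rho=LN,\qquad T=(B+\rho)^2,\qquad U=T^{k+1}.\tag{1}$$
A *site* is a point $g=\sum_{j=1}^kT^jb_j$ with *digits* $b_j\in[B]^D$, and its *room* is $g+[0,\rho]^D$. There are $B^{kD}$ rooms. They are pairwise disjoint and lie in $[0,U]^D$.

Let $\Delta$ be the set of non-zero integer vectors whose entries have absolute value less than $B$ and greatest common divisor 1. For distinct sites $g,g'$, let $j$ be the largest index at which their digits differ. We write $v(g,g')$ for the vector of $\Delta$ that is a positive multiple of $b'_j-b_j$. Thus $v(g',g)=-v(g,g')$.

For a convex set $K$, let $X(K)$ be the set of sites whose room meets $K$. A direction $v\in\Delta$ is *free for $K$ at $g$* if

- $g\notin X(K)$, or
- there are $g',g''\in X(K)\setminus\{g\}$ with $v(g,g')=v$ and $v(g,g'')=-v$.

**Example 2.** For $D=2$, $k=1$ and $B=3$, the rooms form a $3\times3$ grid. If $K$ meets the rooms of $(0,0)$ and $(2T,2T)$, then $(1,1)$ is free at $(T,T)$. From any point of $K$ in the middle room, we can move towards either of the two distant rooms without leaving $K$. Inside the middle room, $K$ is therefore very nearly a diagonal strip.

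The next lemma makes this approximate invariance exact on a suitable grid of integer points.

**Lemma 3.1.** *Consider $S$ convex sets, where $SD(2L)^D<N$, and a site $g$. There is $\xi\in[N]^D$ such that, for each of these sets $K$, the trace*
$$\widehat K=\{u\in[L]^D:\ g+\xi+Nu\in K\}$$
*has the following property. If $u\in\widehat K$, $v$ is free for $K$ at $g$, $t\in\mathbb Z$ and $u+tv\in[L]^D$, then $u+tv\in\widehat K$.*

Appendix A contains the proof.

### 3.2 Threshold Case

Colour each axis with $D-1$ colours, repeating the colours $B$ times, and forbid two features from having the same colour. This takes $O(B^2)$ threshold constraints and creates $B^D$ copies of the pigeonhole contradiction. With the spacing (1), each copy requires an inference in which every coordinate matters, and each inference can play this role for only a constant number of copies.

**Theorem 3.2.** *Let $D\ge3$, $r\ge2$ and $B\ge2$. There are an integer $U$ of $O(D^2\log(BD))$ bits and an unsatisfiable set of fewer than $D^3B^2$ threshold constraints, each on two variables and with integer thresholds in $[0,U]$, such that every $r$-derivation excluding $[0,U]^D$ has length at least*
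$$\Big(\frac{B}{2r+2}\Big)^{D}.$$
*In particular, for fixed $D$ and $r$, refuting $m$ threshold constraints can require length $\Omega(m^{D/2})$.*

The theorem is proved in Appendix B.

### 3.3 General Case

To double the exponent, each constraint has to serve many more rooms. We keep $B$ constant and let the number $k$ of digits grow. A fixed integer linear form takes $O(B)$ values on the digits, and hence only $(O(B))^k$ values on the $B^{kD}$ sites. In this respect the sites behave like a lattice. Yet a convex set has a free direction at almost all of them.

**Lemma 3.3.** *For every convex set $K$, there are at most $2^{|\Delta|}$ sites at which $K$ has no free direction.*

The bound does not depend on $k$. However, we cannot choose which direction is free. We thus need a contradiction in which a move along any one direction escapes from almost every constraint. It consists of many sparse periodic families of slabs, with normals on the moment curve:
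$$\ell_a(x)=x_1+ax_2+\dots+a^{D-1}x_D,\qquad a=1,\dots,M.\tag{2}$$
For each $v\ne0$, at most $D-1$ of these forms vanish at $v$, because $\ell_a(v)$ is a non-zero polynomial in $a$ of degree less than $D$.

**Lemma 3.4.** *For all integers $D,R\ge2$ there are $M\ge2$ and $\theta_1,\dots,\theta_M\in[R]$ such that every $x\in\mathbb R^D$ satisfies $\operatorname{dist}(\ell_a(x),\theta_a+R\mathbb Z)<1$ for some $a\le M$.*

Together, the three lemmas give the main result.

**Theorem 3.5.** *Fix $D\ge2$, $r\ge2$ and $\varepsilon>0$. For every sufficiently large $m$, there are an integer $U$ and an unsatisfiable set $\Pi$ of at most $m$ slab constraints such that every $r$-derivation from $\Pi$ excluding $[0,U]^D$ has length at least $m^{D-\varepsilon}$. The coefficients of the variables are integers bounded in terms of $D$ and $r$. The constant terms and $U$ are integers of $O(\log^2m)$ bits.*

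The difficulty persists when the knowledge is consistent and the layer is as simple as possible.

**Corollary 3.6.** *Fix $D\ge2$, $r\ge2$ and $\varepsilon>0$. For every sufficiently large $m$, there is a set $\Pi'$ of at most $m$ constraints, each with at most three inequalities, such that $\Omega(\Pi')=[-2,-1]^D$ and every $r$-compilation of $\Pi'$, under every variable ordering, has length at least $m^{D-\varepsilon}$.*

For this set, DRL just clamps each feature to $[-2,-1]$. The lower bound measures the reasoning needed to arrive at these $2D$ inequalities. Appendices C to F contain the proofs for this subsection.

## 4 Tightness Analysis

We now check that the exponents in Section 3 cannot be raised, and then examine the role of the large constants.

### 4.1 Linear, Threshold and General Constraints

**Proposition 4.1.** *Suppose that $\Pi$ entails a constraint $\Psi$. Then $V(\Psi)$ is the last line of a 2-derivation of length*

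1. *at most $2D+1$, if every constraint of $\Pi$ is a single inequality;*
2. *$O(m^{D/2})$, if $D\ge3$, $\Pi$ consists of $m$ threshold constraints and $\Psi$ is a threshold constraint;*
3. *$O(n^D)$, if $\Pi$ contains $n$ distinct inequalities.*

*These derivations are sound over the reals, and their lines are violation regions of constraints.*

The three bounds follow from known techniques, namely Helly's theorem, the algorithm of Chan (2013) and case splitting. We give the arguments in Appendix G. Taking $\Psi$ to be the empty disjunction yields the following worst-case refutation lengths for fixed $D$ and $r$.

| Input of $m$ constraints | Lower bound | Upper bound |
|---|---|---|
| Single inequalities | | $2D+1$ |
| Threshold constraints, $D\ge3$ | $\Omega(m^{D/2})$ | $O(m^{D/2})$ |
| At most two inequalities each, $D\ge2$ | $m^{D-o(1)}$ | $O(m^D)$ |

The last row is unchanged if "two" is replaced by any larger constant.

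### 4.2 Numerical Precision

In our model, a lower bound of this strength needs a large cube.

**Proposition 4.2.** *For every integer $U\ge1$, every unsatisfiable set of $m$ constraints has a 2-derivation of length $O(mU^2)$ that excludes $[0,U]^D$.*

The proof is in Appendix H. It follows that any example with the properties of Theorem 3.5 has $U=\Omega(m^{(D-1-\varepsilon)/2})$. Our construction has $U=m^{O(\log m)}$.

## 5 Related Work

The result connects the compilation of constraint layers with proof complexity and with geometric covering problems.

**Proofs with disjunctions of inequalities.** CP resolution descends from the system of Krajíček (1998), who proved lower bounds under restrictions on the width of the clauses and the size of the coefficients. Hadarean et al. (2015) prove lower bounds for SMT solvers that use only the input inequalities. Robere et al. (2018) formalise solvers that may introduce new ones. A recent preprint (arXiv:2612.38111, Theorem 5.7) gives 3-CNFs of size $s$ whose translations, without the Boolean box axioms, need $2^{s^{\Omega(1)}}$ lines in dag-like resolution over cutting planes, whatever the coefficients. That bound concerns a growing number of unbounded variables. Ours hold for bounded variables, start in the plane, and match the upper bound in the exponent. We know of no published result that determines this exponent for rules that may introduce arbitrary inequalities.

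**Geometric resolution.** The closest work is that of Abo Khamis et al. (2016). They study derivations whose lines are boxes and show that, up to logarithmic factors, $m^{D/2}$ steps are necessary and sufficient. Theorem 3.2 shows that arbitrary convex lines do not improve their bound. Theorem 3.5 shows that oblique inputs double its exponent.

**Techniques.** Restricting a short proof and then walking backwards through it is a standard method (Pudlák, 2000; Atserias & Dalmau, 2008; Garg et al., 2018). The sites of Section 3.2 resemble the stretched grids of Bukh et al. (2011), and those of Section 3.3 form a generalised arithmetic progression. The labelling argument for Lemma 3.3 is the one used to find nearly straight angles in point sets (see Erdős & Szekeres, 1961). Proposition 4.2 uses spheres in the manner of Behrend (1946).

## 6 Conclusions

For a fixed number $D$ of features, a second disjunct raises the worst-case cost of deriving one constraint from a constant to $m^{D-o(1)}$. This holds for all sound rules with boundedly many premises and no new variables. Changing the rule or the ordering in the DRL compiler therefore cannot bring the worst-case exponent below $D$. Restricting the knowledge to threshold constraints halves the exponent per derived constraint.

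The bounds do not apply to compilers that introduce auxiliary variables or reason by other means, and they say nothing about typical datasets. We leave open whether the $o(1)$ can be removed, and whether constants of $O(\log m)$ bits suffice in Theorem 3.5.

## A Proof of Lemma 3.1

**Choice of $\xi$.** Call an integer point $z$ *borderline* for a non-empty convex set $K$ if $z\notin K$ and $\operatorname{dist}(z,K)<1$. We claim that an integer translate of $[N]^D$ contains at most $2^DDN^{D-1}$ borderline points.

For each borderline $z$, choose $\nu\neq0$ such that $\nu\cdot y\le\nu\cdot z$ for all $y\in K$. Choose $\sigma\in\{-1,1\}^D$ with $\nu\cdot\sigma=\|\nu\|_1$, and call $\sigma$ the type of $z$. For $t\ge1$ and $y\in K$,
$$\|\nu\|_1\,\|z+t\sigma-y\|_\infty\ \ge\ \nu\cdot(z+t\sigma-y)\ \ge\ \|\nu\|_1 ,$$
so $z+t\sigma$ is not borderline. Hence a straight line parallel to $\sigma$ contains at most one borderline point of type $\sigma$. The translate is covered by at most $DN^{D-1}$ such straight lines, and there are $2^D$ types. This proves the claim.

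Apply the claim to each of the $S$ sets and each of the $L^D$ translates $g+Nu+[N]^D$. At most $SD(2L)^DN^{D-1}<N^D$ values of $\xi$ make some point $g+\xi+Nu$ borderline for some set. Choose any other $\xi\in[N]^D$.

**Invariance.** Let $x=g+\xi+Nu\in K$ and $x'=x+Ntv$. Since $-v$ is also free, we may assume $t>0$. As $u$ and $u+tv$ lie in $[L]^D$, we have $t<L$.

The point $x$ shows that $g\in X(K)$. So there is a point $y\in K$ in the room of a site $g'$ with $v(g,g')=v$. Let $j$ be the largest index at which the digits differ, and write $b_j'-b_j=dv$ with $d\ge1$. Then $y-x=dT^jv+\eta$, where
$$\|\eta\|_\infty\le(B-1)\sum_{i=1}^{j-1}T^i+\rho\le(2B+\rho)T^{j-1}.$$
Put $\lambda=Nt/(dT^j)$, so that $0<\lambda\le\rho/T^j\le1$. By convexity, $K$ contains $x+\lambda(y-x)=x'+\lambda\eta$. Therefore
$$\operatorname{dist}(x',K)\le\frac{\rho(2B+\rho)}{T}<1.$$
Since $x'$ is not borderline, $x'\in K$. ∎

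## B Proof of Theorem 3.2

**The constraints.** In (1), take $k=D$, $L=D-1$ and $N=D(2LB)^D$. Then $\log U=O(D^2\log(BD))$.

For axis $i$, list the numbers $T^i\beta+Nc$, with $\beta\in[B]$ and $c\in[L]$, as $t_1<\dots<t_{BL}$. Give $t_n=T^i\beta+Nc$ the open interval $(t_n-1,t_{n+1})$, and call $c$ the *colour* of this interval. The first interval is extended to $-\infty$ and the last ends at $+\infty$. These intervals cover $\mathbb R$, and each integer lies in exactly one of them.

For all $i<j$, and all intervals $I$ on axis $i$ and $I'$ on axis $j$ of the same colour, include the constraint $x_i\notin I\vee x_j\notin I'$. There are $\binom D2LB^2<D^3B^2$ such constraints. They are unsatisfiable because there are $D$ variables and $D-1$ colours.

**Choice of a room.** Suppose that an $r$-derivation of length $S<(B/(2r+2))^D$ excludes $[0,U]^D$. For $\beta\in[B]^D$, consider the site $g(\beta)=(T\beta_1,\dots,T^D\beta_D)$, whose digits are $b_j=\beta_je_j$. For a line $K$, let $J(K)$ be the set of indices $i$ such that $e_i$ is not free for $K$ at $g(\beta)$. Let $J^*(K)$ be the union of $J(K)$ and the sets $J(K')$ of its premises $K'$, if it has any.

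If $i\in J(K)$, then $g(\beta)\in X(K)$, and $\beta_i$ is the least or the greatest element of
$$\{\beta_i':\ g(\beta')\in X(K),\ \beta'_j=\beta_j\text{ for all }j>i\}.$$
This set depends only on $K$ and $\beta_{i+1},\dots,\beta_D$. Thus, if $J^*(K)$ contains all $D$ indices, there are at most $2(r+1)$ options for each of $\beta_D,\beta_{D-1},\dots,\beta_1$ in turn. Since $S(2r+2)^D<B^D$, we can fix $\beta$ such that $|J^*(K)|\le D-1=L$ for every line $K$.

Apply Lemma 3.1 at $g=g(\beta)$, which is possible because $S<B^D$. For $u\in[L]^D$, the $i$-th coordinate of $g+\xi+Nu$ lies in an interval of colour $u_i$ and in no other interval.

**The contradiction.** Call a line $K$ *good* if some $u\in\widehat K$ has pairwise distinct entries on $J(K)$. The last line is good, because its trace is $[L]^D$ and $|J(K)|\le L$.

Suppose that a derived line $K$ is good, with witness $u$. Since $|J^*(K)|\le L$, we can change the entries of $u$ on $J^*(K)\setminus J(K)$, one at a time, so that all entries on $J^*(K)$ become distinct. By Lemma 3.1, $u$ stays in $\widehat K$. It therefore lies in the trace of a premise, and this premise is good.

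Hence the first good line $K$ is an input line. There are then $i<j$ and a colour $c$ such that $u_i=u_j=c$ for all $u\in\widehat K$. As $\widehat K\ne\emptyset$ and $L\ge2$, Lemma 3.1 shows that neither $e_i$ nor $e_j$ is free. So $i,j\in J(K)$, and $K$ is not good. ∎

## C Proof of Lemma 3.3

A site $g$ with no free direction belongs to $X(K)$. Label it with the set
$$\{v(g,g'):g'\in X(K)\setminus\{g\}\}\subseteq\Delta .$$
Suppose that two such sites $g\ne g'$ have the same label. This label contains both $v(g,g')$ and $v(g',g)=-v(g,g')$, so $v(g,g')$ is free at $g$, a contradiction. The labels are therefore distinct. ∎

## D Proof of Lemma 3.4

Let $M\ge2$ and $h=DM^{D-1}$. The coefficients of each $\ell_a$ are positive integers with sum less than $h$. Choose $\theta_1,\dots,\theta_M\in[R]$ independently and uniformly.

Fix $y\in\frac1h\mathbb Z^D$. Some integer is within $1/2$ of $\ell_a(y)$, so the event $\operatorname{dist}(\ell_a(y),\theta_a+R\mathbb Z)\le1/2$ has probability at least $1/R$. It depends only on $\theta_a$ and on the class of $y$ modulo $R\mathbb Z^D$. There are $(hR)^D$ classes. The probability that the event fails for some $y$ and all $a$ is thus at most
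$$(DM^{D-1}R)^D(1-1/R)^M,$$
which is less than 1 for large $M$. Fix $M$ and shifts for which no such $y$ exists.

Every $x\in\mathbb R^D$ is within $1/(2h)$ of some $y\in\frac1h\mathbb Z^D$, and then $|\ell_a(x)-\ell_a(y)|<1/2$ for every $a$. The lemma follows. ∎

## E Proof of Theorem 3.5

**Parameters.** Let $R=3rD$, take $M$ and $\theta_a$ from Lemma 3.4, and put $h=DM^{D-1}$. Choose an integer $B\ge2$ so large that
$$D':=\frac{D\log B}{\log(hB)}>D-\varepsilon.$$
Choose a prime $p>\max(hB,R)$ and set $L=2pB|\Delta|+1$. All these numbers depend only on $D$, $r$ and $\varepsilon$. For $k\ge1$, set
$$N=RD(2L)^DB^{kD},\qquad W=pN/R,$$
and define $\rho$, $T$ and $U$ by (1). Consider the open slabs
$$\Sigma_{a,n}=\{x:\ |\ell_a(x)-W(\theta_a+Rn)|<W\},\qquad\Sigma_a=\bigcup_{n\in\mathbb Z}\Sigma_{a,n}.$$
Membership of $x$ in $\Sigma_a$ depends only on $\ell_a(x)$ modulo $WR=pN$. By Lemma 3.4, applied to $x/W$, the sets $\Sigma_1,\dots,\Sigma_M$ cover $\mathbb R^D$.

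**The constraints.** Let $A=\{\sum_{j=1}^kT^j\beta_j:\beta_j\in[B]\}$, so that the set of sites is $A^D$. The set $\Pi$ consists of:

1. for each $i$, the $B^k+1$ slab constraints which together state that $x_i\in A+[0,\rho]$;
2. for each slab $\Sigma_{a,n}$ that meets a room, the slab constraint whose violation region is $\Sigma_{a,n}$.

The first group forces $x$ into a room, and the violation regions of the second group cover every room. Hence $\Pi$ is unsatisfiable.

Since $\ell_a(b_j)\in[hB]$ for every digit $b_j$, the form $\ell_a$ takes at most $(hB)^k$ values on the sites. On the room of $g$, its values lie in $\ell_a(g)+[0,hLN]$. This interval accounts for at most $hL+2$ values of $n$. Therefore
$$|\Pi|\le D(B^k+1)+M(hL+2)(hB)^k\le C(hB)^k,\tag{3}$$
where $C$ does not depend on $k$.

We shall prove that every $r$-derivation excluding $[0,U]^D$ has length
$$S\ge B^{kD}/2^{|\Delta|}.\tag{4}$$

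**Choice of a room.** Suppose that (4) fails. By Lemma 3.3, there is a site $g$ at which every line has a free direction. From now on, "free" refers to this site. As $SD(2L)^D<N$, Lemma 3.1 provides an offset $\xi$. For $z\in[p]^{\Delta}$, put
$$u(z)=pB|\Delta|\,(1,\dots,1)+\sum_{v\in\Delta}z_vv,\qquad x(z)=g+\xi+Nu(z).$$
Then $u(z)\in[L]^D$, so $x(z)$ is an integer point in the room of $g$. These points have two properties.

**(P1)** *If $x(z)$ lies in a line $K$, and $z'$ differs from $z$ only at directions free for $K$, then $x(z')\in K$.*

This follows from Lemma 3.1, changing one entry at a time.

**(P2)** *If $\ell_a(v)\ne0$, the entry $z_v$ is uniform in $[p]$, and the other entries are fixed, then $\Pr[x(z)\in\Sigma_a]\le3/R$.*

Indeed, $0<|\ell_a(v)|<hB<p$, so $\ell_a(v)$ is invertible modulo $p$. Hence $\ell_a(x(z))$ modulo $pN$ is uniform on $p$ points spaced $N$ apart. An arc of length $2W=2pN/R$ contains at most $2p/R+1\le3p/R$ of them.

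**The contradiction.** For a line $K$, define
$$F(K)=\{a:\ \ell_a(v)=0\text{ for every }v\text{ that is free for }K\}.$$
Every line has a free direction, so $|F(K)|\le D-1$ by the remark after (2). Call $K$ *good* if there is $z$ such that
$$x(z)\in K\qquad\text{and}\qquad x(z)\notin\Sigma_a\ \text{ for all }a\in F(K).$$

*The last line is good.* It contains every $x(z)$. Since $\ell_a(e_1)=1$ for all $a$, (P2) shows that a uniformly random $z$ fails the second condition with probability at most $3(D-1)/R<1$.

*A good derived line has a good premise.* Let $K$ be good, with witness $z$. Let $F^*$ be the union of the sets $F(K')$ over its premises $K'$, so that $|F^*|\le r(D-1)$. Obtain $z'$ from $z$ by resampling, independently and uniformly, the entries at all directions free for $K$. By (P1), $x(z')\in K$.

If $a\in F^*\cap F(K)$, the resampling does not change the value of $\ell_a$, so $x(z')\notin\Sigma_a$. If $a\in F^*\setminus F(K)$, some resampled direction $v$ has $\ell_a(v)\neq0$, so $x(z')\in\Sigma_a$ with probability at most $3/R$ by (P2). As $3r(D-1)/R<1$, some outcome $x(z')$ avoids $\Sigma_a$ for all $a\in F^*$. It is an integer point of $K$, so it lies in a premise, and this premise is good.

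*No input line is good.* The violation regions of the first group miss every room, so they contain no point $x(z)$. Suppose instead that $K\subseteq\Sigma_{a,n}$ and $x(z)\in K$. If some direction $v$ free for $K$ had $\ell_a(v)\ne0$, then by (P2) we could leave $\Sigma_a$ by changing $z_v$, while staying in $K$ by (P1). This is impossible, so $a\in F(K)$. Since $K\subseteq\Sigma_a$, the line $K$ is not good.

There is thus a first good line, and it can be neither a derived line nor an input line. This contradiction proves (4).

**The final count.** Given a large $m$, take the largest $k$ with $C(hB)^k\le m$. By (3), $|\Pi|\le m$. By (4),
$$S\ \ge\ 2^{-|\Delta|}\big((hB)^k\big)^{D'}\ \ge\ 2^{-|\Delta|}\Big(\frac m{ChB}\Big)^{D'}\ \ge\ m^{D-\varepsilon}$$
for all sufficiently large $m$. The coefficients of the variables are integers of absolute value at most $h$. The constant terms are integers of absolute value $O(U)$. Finally, $\log T=O(k)$, so $\log U=O(k^2)=O(\log^2m)$. ∎

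## F Proof of Corollary 3.6

Take $\Pi$ and $U$ from Theorem 3.5, applied with $\varepsilon/2$ and $m_0=\lfloor m/D\rfloor-1$. Define
$$\Pi'=\{x_i\ge-2:\ 1\le i\le D\}\ \cup\ \{\Psi\vee x_i\le-1:\ \Psi\in\Pi,\ 1\le i\le D\}.$$
Then $|\Pi'|\le m$. Every point violates some $\Psi\in\Pi$, so $\Omega(\Pi')=[-2,-1]^D$.

Consider an $r$-compilation of length $S$, and let $x_i$ be the first variable of its ordering. Each constraint in the first set of the layer is violated exactly when $x_i$ lies in a certain interval. These intervals cover $\mathbb R\setminus[-2,-1]$, and in particular $[0,U]$. Take a minimal subfamily covering $[0,U]$ and merge its members from left to right. This adds at most $S$ lines, each with at most two premises, and the resulting derivation excludes $[0,U]^D$.

Now intersect every line with $[0,U]^D$. The input lines coming from a constraint $x_j\ge-2$ become empty. Every other input line lies in $V(\Psi)$ for some $\Psi\in\Pi$. We obtain an $r$-derivation from $\Pi$, of length at most $2S$, that excludes $[0,U]^D$. Hence $2S\ge m_0^{D-\varepsilon/2}$, and $S\ge m^{D-\varepsilon}$ for large $m$. ∎

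## G Proof of Proposition 4.1

We may assume $V(\Psi)\neq\emptyset$.

**Single inequalities.** By Helly's theorem, there are half-spaces $H_1,\dots,H_t$ defined by constraints of $\Pi$, with $t\le D+1$, such that $V(\Psi)\cap H_1\cap\dots\cap H_t=\emptyset$. Put $C_j=V(\Psi)\cap H_1\cap\dots\cap H_j$. Then $C_{t-1}$ is an input line, and $C_{j-1}\subseteq C_j\cup(\mathbb R^D\setminus H_j)$. We reach $C_0=V(\Psi)$ with $2t-1$ lines.

**Threshold constraints.** We recast the algorithm of Chan (2013) as a derivation. The thresholds of $\Pi$ and $\Psi$ cut each axis into points and open intervals. Number these pieces consecutively, so that every box becomes a product of integer intervals.

We derive a box $C$ recursively, starting from $C=V(\Psi)$. For an input box meeting $C$, a *wall* is an end of one of its sides that separates two values of the corresponding side of $C$. A *ridge* is a pair of its walls on different axes. A *band* is a sub-box of $C$ that restricts only one coordinate, possibly trivially. An input box without ridges meets $C$ in a band. Each call receives $n$ input boxes that have ridges and $n'$ already derived bands, which together cover $C$.

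First we simplify. On each axis, the walls of the $n$ boxes divide the side of $C$ into at most $2n+1$ segments. Merge the bands of this axis into maximal bands, and derive one new band for each segment that they cover entirely. Then discard the old bands. This takes $O(n+n')$ lines.

The new bands and the $n$ boxes still cover $C$. Indeed, if $x\in C$ lies in no new band, we can move each coordinate within its segment to a value missed by the old bands of that axis. The resulting point lies in one of the $n$ boxes, and this box also contains $x$. If $n=0$, some new band equals $C$ and the call ends.

Otherwise, give a ridge on axes $i,j$ the weight $2^{(i+j)/D}$, and let $w\ge n$ be the total weight. Cut $C$ on axis 1 at a weighted median of the ridges that involve axis 1, making no cut if there are none. Rename the axes $1,2,\dots,D$ as $D,1,\dots,D-1$. Derive the parts recursively, passing $O(w)$ bands to each, and merge them in one step.

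The renaming multiplies the weight of a ridge by $2^{1-2/D}$ if it involves axis 1, and by $2^{-2/D}$ otherwise. Each part inherits at most half of the weight of the first kind. Its total weight is therefore at most $2^{-2/D}w$. Charging the bands passed on to the calling step, the length satisfies
$$f(w)\le2f(2^{-2/D}w)+O(w),$$
with $f(w)=O(1)$ for $w<1$. For $D\ge3$ this gives $f(w)=O(w^{D/2})$. Initially $w=O(m)$ and $n'\le m$.

**General constraints.** Start from $V(\Psi)$. As long as some inequality of $\Pi$ is true on part of a current region and false on another part, split that region accordingly. Each final region is non-empty, and every inequality of $\Pi$ has a constant truth value on it. Since $\Pi$ entails $\Psi$, the region lies in the violation region of a constraint of $\Pi$, and so it is an input line.

Different final regions have different truth patterns. An arrangement of $n$ hyperplanes in $\mathbb R^D$ has $O(n^D)$ faces, so there are $O(n^D)$ final regions. Undoing the splits gives the derivation. ∎

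## H Proof of Proposition 4.2

Let the constraints be $\Psi_1,\dots,\Psi_m$. For $0\le n\le DU^2$ and $0\le j\le m$, let $P_{n,j}$ consist of the integer points $x\in[0,U]^D$ for which

- $\|x\|_2^2<n$, or
- $\|x\|_2^2=n$ and $x$ violates one of $\Psi_1,\dots,\Psi_j$.

Since the Euclidean ball is strictly convex, the integer points of $\operatorname{conv}P_{n,j}$ are exactly those of $P_{n,j}$. We have $P_{0,0}=\emptyset$ and $P_{n,j}\subseteq P_{n,j-1}\cup V(\Psi_j)$. By unsatisfiability, $P_{n+1,0}=P_{n,m}$. The $m$ violation regions, followed by these convex hulls in lexicographic order of $(n,j)$, therefore form a 2-derivation of length $O(mU^2)$. Its last line is $[0,U]^D$. ∎
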